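\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amssymb,amsthm,amsmath,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newtheorem{corr}{Corollary}

\newcommand{\mc}{\mathcal}
\newcommand{\mbf}{\mathbf}
\newcommand{\e}{\epsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\bst}{\boldsymbol{\theta}}
\newcommand{\bsth}{\hat{\boldsymbol{\theta}}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
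\newcommand{\bq}{\mathbf{q}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bee}{\mathbf{e}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Estimating the Loss of an Arbitrary Estimator:\\ The Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector $\bst\in\RR^n$ is observed once in Gaussian noise with known covariance $\Sig$. Cluster-seeking James-Stein estimators shrink the observation towards a subspace that is built from the same observation. To do so they must approximate the projection of $\bst$ onto that subspace, and to choose among several subspaces they must estimate the resulting loss. Stein's unbiased risk estimate is unavailable because the estimators are discontinuous. When can these two tasks be carried out for a completely arbitrary rule?

We show that the realized squared-error loss of every measurable estimator can be estimated with vanishing relative error as soon as it is of larger order than $S=(\tr\Sig^2)^{1/2}$. For every $\Sig$, this threshold cannot be lowered even for a constant estimator. Thus the threshold is the same for arbitrary estimators as for the simplest ones. The procedure only reruns the given rule on perturbed data, and its guarantee is uniform in $\bst$ and free of the dimension. It also recovers the projections of $\bst$ onto any $K$ data-dependent subspaces of moderate dimension. As consequences we obtain a hybrid estimator for arbitrary clustering algorithms, and honest confidence balls centered at any estimator whose radius, above the threshold, is asymptotic to the actual error. At a fixed relative accuracy and confidence level $1-\alpha$, the additive error for $K$ estimators is of order $S\log(K/\alpha)/\alpha$. A random coding argument shows that this dependence on $K$ and $\alpha$ is optimal.
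\end{abstract}

\begin{IEEEkeywords}
Confidence balls, High-dimensional estimation, Loss function estimates, Random coding, Shrinkage estimators
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{S}{uppose} that an unknown deterministic vector $\bst\in\RR^n$ is observed as
\[
\by=\bst+\bw,\qquad \bw\sim\mc N(\mbf 0,\Sig),
\]
where $\Sig$ is known and positive definite. An estimator $\bsth$ incurs the \emph{loss}
\[
L=\norm{\bsth(\by)-\bst}^2 .
\]
The loss is the error made on the data at hand, and its expectation is the \emph{risk}. This paper is about how well $L$ can be estimated from $\by$. The answer is expressed through
\[
S:=\sqrt{\tr\Sig^2},
\]
which equals $\sigma^2\sqrt n$ for white noise $\Sig=\sigma^2\I$.

The question arises naturally in shrinkage estimation. A James-Stein (JS) estimator \cite{james} moves $\by$ towards an attracting vector in a target subspace, and it gains much over the maximum-likelihood estimator $\by$ only if $\bst$ is near that subspace. Srinath and Venkataramanan \cite{srinath} therefore let the data choose the subspace. They split the components of $\by$ into clusters and use the span of the cluster indicators. Two difficulties follow. First, the right attracting vector is the projection of $\bst$, and the projection of $\by$ is a poor substitute because the subspace is correlated with the noise. Second, a hybrid estimator that picks among several clusterings needs their losses, and the discontinuities rule out Stein's unbiased risk estimate (SURE) \cite{stein}.

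In \cite{srinath}, both difficulties are overcome by explicit calculation, for white noise and a fixed number of intervals whose endpoints concentrate around deterministic values. The accuracy is a small multiple of $n$. That paper proposes more general data-dependent subspaces, confidence sets, and colored noise as subjects for further work.

It is not obvious that any general result is possible. Take $\Sig=\I$ and $\bst=\mbf 0$, and let $\bsth(\by)$ equal $\by$ or $\mbf 0$ according to the parity of a remote decimal digit of $y_1$. The loss is either about $n$ or exactly $0$. Neither the risk nor the performance of $\bsth$ on a perturbed copy of $\by$ tells us which. Moreover, an accuracy of $o(n)$ is not what one really needs. A good estimator has a loss far below $n$, as a cluster-seeking estimator does for well-separated clusters. To compare two good estimators, or to put a confidence ball around one, the error must be small \emph{relative to $L$}.

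Relative accuracy has a classical limit. Even for $\bsth=\mbf 0$, a loss of order $S$ cannot be reliably told apart from a loss of zero \cite{li,ingster}. We prove that this limit is the threshold for every estimator: for any measurable $\bsth$ and any $\e,\alpha>0$, there is an estimate $\hat L$ with
\begin{equation}\label{eq:headline}
\inf_{\bst\in\RR^n}\PP\left(\abs{\hat L-L}\le\e L+C(\e,\alpha)\,S\right)\ge1-\alpha .
\end{equation}
The constant does not depend on $\bsth$, $\Sig$ or $n$. No continuity, stability or moment condition is imposed, and $\bsth$ is applied to the full, unperturbed data.

Our contributions are the following.
\begin{itemize}
\item For any $K$ affine subspaces of dimension at most $r$, each an arbitrary function of $\by$, we estimate the projections of $\bst$ and the squared distances from $\bst$ (Theorem~\ref{thm:main}). The case $K=1$, $r=0$ is \eqref{eq:headline}.
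\item We obtain a hybrid estimator that tracks the best point of the best subspace, and an honest confidence ball around any estimator with squared radius at most $(1+\e)L+O(S)$ (Theorem~\ref{thm:hybrid}).
\item We show that the losses of all estimators can be estimated with vanishing relative error above a level $\ell$ if and only if $\ell/S\to\infty$ (Corollary~\ref{cor:threshold}).
\item For $K$ estimators and fixed $\e$, our additive error is of order $S\log(K/\alpha)/\alpha$. We prove that no procedure has a better dependence on $K$ and $\alpha$, and that the term $\e L$ cannot be dropped (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related work}

Loss estimation for weakly differentiable estimators starts with SURE; see \cite{johnstone,fourdrinier}. Bellec and Zhang \cite{bellec_zhang} control the difference between SURE and the loss by a second-order Stein formula. For $1$-Lipschitz estimators in white noise, this gives a bound of the form \eqref{eq:headline}. Stein's identity has also been extended to certain discontinuous estimators \cite{tibshirani,mikkelsen}, through corrections that depend on the geometry of the jumps.

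The closest work for arbitrary estimators adds noise to the data \cite{breiman,ye,ramani,tian}. The coupled bootstrap of Oliveira, Lei and Tibshirani \cite{oliveira} is unbiased, for any estimator, for the risk at an inflated noise level. Liu, Panigrahi and Soloff \cite{liu} use antithetic noise to keep the variance bounded as the inflation vanishes, for weakly differentiable estimators. The target in these two papers is an expectation. The example above shows that it can differ from the realized loss by order $n$.

Li \cite{li} showed that honest confidence balls need a squared radius of order at least $\sigma^2\sqrt n$. Adaptive balls have been built around particular estimators \cite{beran,baraud}, and around an arbitrary estimator computed from a separate part of the sample \cite{robins}. For parameters chosen by clustering or other selection rules, existing methods condition on the selection event \cite{gao}, correct for all plausible selections \cite{zrnic}, or require the selection to be made on randomized data \cite{rasines,leiner}. Selection among estimators without sample splitting has been studied for affine estimators \cite{bellec}, and for estimators that lie close to a prescribed collection of linear spaces \cite{bgh}.

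Several ingredients of our proofs are borrowed. Splitting a Gaussian vector into two independent ones is the device of \cite{tian,oliveira,rasines,leiner}. The last term of our loss estimate is a finite difference of the kind used in Monte Carlo SURE \cite{ramani}. Making a correction only when an error is detected, and counting corrections with a potential function, is familiar from \cite{hardt,hebert}. The main additional step is Lemma~\ref{lem:calib}, which turns a bound on the number of corrections made on perturbed data into a guarantee at the observed data. Theorem~\ref{thm:testing} is the standard testing bound of \cite{ingster}, included for completeness. The example in Theorem~\ref{thm:lower} uses random constellations near capacity, as in \cite{ingber}.

Section~\ref{sec:est} constructs the estimates, Section~\ref{sec:hybrid} applies them, and Section~\ref{sec:lower} gives the converse results. Proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} lists what remains open.

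\subsection{Notation}

Vectors are written in bold, $\norm{\cdot}$ is the Euclidean norm, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants. Procedures may use auxiliary randomness independent of $\by$, and $\PP$ includes it.

A \emph{target rule} assigns to each $\bx\in\RR^n$ affine subspaces $\A_1(\bx),\ldots,\A_K(\bx)$ of dimension at most $r$. Our only assumption is that the projections onto them are Borel functions of $\bx$. Let $\bst_k^*$ be the projection of $\bst$ onto $\A_k(\by)$, and put
\[
L_k:=\norm{\bst_k^*-\bst}^2,\qquad \Lambda:=\min_{k}L_k .
\]
We write $L_k(\bx)$ and $\Lambda(\bx)$ when the rule is applied to $\bx$ instead of $\by$. If $r=0$, then $\A_k(\by)$ is a single point $\bsth_k(\by)$ and $L_k$ is its loss. If $\A_k(\by)$ is spanned by cluster indicators, then $\bst_k^*$ is the desired attracting vector of \cite{srinath}.

\section{Attracting vectors and loss estimates}\label{sec:est}

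The plan is to construct one auxiliary estimate $\bmm$ of $\bst$ with two properties. Its error $\bmm-\bst$ should be nearly orthogonal to the linear span of $\A_k(\by)-\bmm$, for every $k$. It should also depend on $\by$ only through a slightly noisier copy of $\by$. By the first property, the projection $\bnu_k$ of $\bmm$ onto $\A_k(\by)$ is close to $\bst_k^*$, and
\begin{equation}\label{eq:pyth}
L_k\approx\norm{\bnu_k-\bmm}^2+\norm{\bmm-\bst}^2 .
\end{equation}
The second property will let us estimate the last term.

\subsection{The estimates at a fixed scale}\label{subsec:fixed}

Fix a tolerance $\rho>0$, a step size $h>0$, and an integer $N\ge1$. For vectors $\bx,\tilde\bx,\bmm$, let $P_k$ be the orthogonal projection onto the linear span of $\A_k(\bx)-\bmm$. Let $\kappa$ be the smallest index that maximizes $\norm{P_k(\tilde\bx-\bmm)}$, and define the \emph{correction}
\[
U(\bx,\tilde\bx,\bmm):=\bmm+P_\kappa(\tilde\bx-\bmm)\,\mathsf 1_{\{\norm{P_\kappa(\tilde\bx-\bmm)}>2\rho\}} .
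\]
Thus $\bx$ proposes directions, and $\tilde\bx$ is used to check $\bmm$ along them.

Next define randomized maps $M_0,M_1,\ldots$ by $M_0(\bu):=\bu$ and
\begin{equation}\label{eq:recursion}
\begin{split}
\bx&:=\bu+\sqrt h\,\Sig\bz',\\
M_{t+1}(\bu)&:=U\Big(\bx,\ \bx-\frac{\bz'}{\sqrt h},\ M_t\big(\bx+\sqrt h\,\Sig\bz''\big)\Big),
\end{split}
\end{equation}
where $\bz',\bz''\sim\mc N(\mbf 0,\I)$ are drawn independently at each level of the recursion. In words, we add noise in $2t$ small steps and then retrace them, making a correction at every second step. Computing $M_t$ takes $t$ evaluations of the rule.

Given $\by$, draw $\bz\sim\mc N(\mbf 0,\I)$ and an independent index $t$ uniform on $\{0,\ldots,N-1\}$, and set
\begin{equation}\label{eq:m}
\bmm:=M_t\big(\by+\sqrt h\,\Sig\bz\big).
\end{equation}
Let $\bnu_k$ be the projection of $\bmm$ onto $\A_k(\by)$, and let $\bnu$ be the first of $\bnu_1,\ldots,\bnu_K$ that is nearest to $\bmm$. The loss estimates are
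\begin{equation}\label{eq:Lhat}
\begin{split}
\hat L_k:={}&\norm{\bnu_k-\bmm}^2+\norm{\by-\bmm}^2-\tr\Sig\\
&+\frac{2}{\sqrt h}\ip{\bmm-\bnu}{\bz}.
\end{split}
\end{equation}
The last three terms estimate $\norm{\bmm-\bst}^2$ in \eqref{eq:pyth}.

\begin{rem}
The added noise has covariance $h\Sig^2$, and not a multiple of $\Sig$. With this choice, a step moves the law of the data by at most about $hS$ in total variation, while the checking vector in \eqref{eq:recursion} has variance about $1/h$ in every direction. Errors of squared size much larger than $S$ can therefore be detected with perturbations that no rule can notice.
\end{rem}

\subsection{Choosing the scale}\label{subsec:scale}

The tolerance should be a small multiple of $\sqrt\Lambda$, which is unknown. Fix $\e,\alpha\in(0,\frac12]$ and let $\gamma:=\e/100$. For $j=0,1,\ldots$ define
\begin{equation}\label{eq:params}
\begin{aligned}
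\eta_j&:=\frac{\gamma^2\alpha}{10(j+1)^2},& d_j&:=r+2+\log\frac K{\eta_j},\\
b&:=\frac{20\,d_0\,S}{\gamma^4\alpha},& R_j^2&:=2^{j+4}\,b .
\end{aligned}
\end{equation}
At scale $j$, run the procedure of Section~\ref{subsec:fixed} with
\[
\rho_j:=\gamma R_j,\qquad h_j:=4d_j/\rho_j^2,\qquad N_j:=\lceil1/\eta_j\rceil .
\]
Stop at the first $j$ for which $\min_k\hat L_k\le R_j^2/4$, and report the $\bnu_k$ and $\hat L_k$ of that scale. Note that
\begin{equation}\label{eq:b}
b\le C\,S\,\frac{r+\log\big(K/(\e\alpha)\big)}{\e^4\alpha}.
\end{equation}

\begin{thm}\label{thm:main}
For every $n$, every $\Sig$, every target rule and every $\bst\in\RR^n$, the procedure stops almost surely. With probability at least $1-\alpha$, the following hold together.
\begin{enumerate}
\item For all $k$, $\ \norm{\bnu_k-\bst_k^*}^2\le\e^2(\Lambda+b)$.
\item For all $k$,
\[
\abs{\hat L_k-L_k}\le\e\sqrt{(L_k+b)(\Lambda+b)}\le\e(L_k+b).
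\]
\item The rule is evaluated at most $C\e^{-2}\alpha^{-1}\log^3(2+\Lambda/b)$ times.
\end{enumerate}
\end{thm}
The proof is in Section~\ref{subsec:pf_main}.

\begin{rem}
The bounds are in terms of the realized quantities $L_k$ and $\Lambda$, which need not concentrate or have finite expectation. For one estimator and fixed $\alpha$, a suitable $\e$ gives a relative error of order $(S/\ell)^{1/4}$, up to a logarithmic factor, for all losses above a level $\ell\ge S$. A weighted loss $(\bsth-\bst)^T\mbf Q(\bsth-\bst)$ with $\mbf Q$ positive definite is covered by applying the theorem to $\mbf Q^{1/2}\by$.
\end{rem}

\section{Hybrid estimator and confidence balls}\label{sec:hybrid}

Let $\hat k$ minimize $\hat L_k$. Define the hybrid estimator and the radii
\[
\bsth_H:=\bnu_{\hat k},\qquad
\varrho_k^2:=\frac{\max(\hat L_k+\e b,\,0)}{1-\e}.
\]
When $r=0$, the hybrid estimator is one of the $K$ given estimators, as in \cite{srinath}.

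\begin{thm}\label{thm:hybrid}
For every target rule and every $\bst$, the following hold together with probability at least $1-\alpha$.
\begin{enumerate}
\item $\norm{\bsth_H-\bst}^2\le\Lambda+5\e(\Lambda+b)$.
\item For all $k$, $\ L_k\le\varrho_k^2\le L_k+4\e(L_k+b)$.
\end{enumerate}
In particular, for any estimators $\bsth_1,\ldots,\bsth_K$, the balls with centers $\bsth_k(\by)$ and radii $\varrho_k$ all contain $\bst$ with probability at least $1-\alpha$.
\end{thm}
The proof is in Section~\ref{subsec:pf_hybrid}.

A ball centered at $\bsth_k(\by)$ that contains $\bst$ has squared radius at least $L_k$. So when $L_k$ is large compared with $b$, the radius $\varrho_k$ is within a factor $1+O(\e)$ of the one chosen by an oracle that knows $\bst$.

\begin{rem}
Let $\Sig=\sigma^2\I$, and run any $K$ clustering algorithms on $\by$, each returning fewer than $r$ clusters. Let $\A_k(\by)$ be the span of $\by$ and the cluster indicators of the $k$th algorithm. This space contains every JS-type estimate based on that clustering, even if the attractors and the shrinkage factor are chosen with knowledge of $\bst$. Also, $\Lambda\le\norm{\bw}^2$. Suppose that $r+\log K=o(\sqrt n)$, and let $\e$ and $\alpha$ tend to zero slowly. Then Theorem~\ref{thm:hybrid} shows that the normalized loss of $\bsth_H$ exceeds the best of all these by a quantity that tends to zero in probability, uniformly over $\bst\in\RR^n$ and over the algorithms.
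\end{rem}

\section{Converse results}\label{sec:lower}

The results of this section apply to all loss estimates, whether randomized or not, and with no limit on computation. We first record that the term of order $S$ is needed for every covariance.

\begin{thm}\label{thm:testing}
Let $\bsth\equiv\mbf 0$. For every $\Sig$, every $\tau>0$ and every estimate $\hat L$,
\[
\sup_{\bst}\PP\Big(\abs{\hat L-L}>\tfrac13\max(L,\tau S)\Big)\ge\tfrac14e^{-\tau^2/2}.
\]
\end{thm}

Theorems~\ref{thm:main} and~\ref{thm:testing} together locate the threshold.

\begin{corr}\label{cor:threshold}
Let $\Sig_n$ be any sequence of covariance matrices, let $S_n=(\tr\Sig_n^2)^{1/2}$, and let $\ell_n>0$. The following are equivalent.
\begin{enumerate}
\item $\ell_n/S_n\to\infty$.
\item Every sequence of estimators has loss estimates such that, for all $\e>0$,
\[
\sup_{\bst}\PP\big(\abs{\hat L-L}>\e\max(L,\ell_n)\big)\to0 .
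\]
\item The estimator $\bsth\equiv\mbf 0$ has such loss estimates.
\end{enumerate}
\end{corr}
Both statements are proved in Section~\ref{subsec:pf_testing}.

Irregularity of the estimator therefore does not move the threshold. It does have a cost, which appears in the confidence level. For the interval clusterings of \cite{srinath}, deviation probabilities are exponentially small, whereas the bound \eqref{eq:b} grows like $1/\alpha$. The next theorem shows that this is unavoidable.

\begin{thm}\label{thm:lower}
There are absolute constants $c,\alpha_0>0$ with the following property. For all $\e\in(0,\frac1{10}]$, $\alpha\in(0,\alpha_0]$ and $K\ge1$, there exist $n$ and estimators $\bsth_1,\ldots,\bsth_K$ such that, for $\Sig=\I$ and any estimates $\hat L_1,\ldots,\hat L_K$,
\[
\sup_{\bst}\PP\left(\exists k:\abs{\hat L_k-L_k}>\e L_k+c\,S\,\frac{\log(K/\alpha)}{\e^2\alpha}\right)>\alpha .
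\]
\end{thm}
The proof is in Section~\ref{subsec:pf_lower}.

\begin{rem}
Let $C^*(\e,\alpha,K)$ be the smallest constant for which the accuracy $\e L_k+C^*S$ is achievable with probability $1-\alpha$, for all $n$, all $\Sig$ and any $K$ estimators. For small $\e$ and $\alpha$, Theorems~\ref{thm:main} and~\ref{thm:lower} give
\begin{equation}\label{eq:sandwich}
c\,\frac{\log(K/\alpha)}{\e^2\alpha}\le C^*(\e,\alpha,K)\le C\,\frac{\log\big(K/(\e\alpha)\big)}{\e^3\alpha}.
\end{equation}
For fixed $\e$, the two sides agree up to a constant factor. The left side diverges as $\e\to0$, so a purely additive error of order $S$ is impossible.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Mathematical preliminaries}

\begin{fact}\label{fact}
\cite[Sec.~2.4]{tsybakov} For probability densities $p$ and $q$, the total variation distance is at most $\sqrt{\mathrm{KL}(p\|q)/2}$, and
\[
\int\min(p,q)\ge\tfrac12e^{-\mathrm{KL}(p\|q)}\ge\Big(2\int p^2/q\Big)^{-1}.
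\]
\end{fact}

\begin{lemma}\label{lem:proj}
Let $\bxi$ be a centered Gaussian vector with covariance at most $\I/h$, and let $Q_1,\ldots,Q_K$ be fixed orthogonal projections of rank at most $r+2$. If $h\rho^2\ge4(r+2+\log(K/\eta))$, then $\PP(\max_k\norm{Q_k\bxi}>\rho)\le\eta$.
\end{lemma}
\begin{proof}
The covariance of $Q_k\bxi$ has at most $r+2$ nonzero eigenvalues, each at most $1/h$. Hence $\E\exp(h\norm{Q_k\bxi}^2/4)\le2^{(r+2)/2}$. Markov's inequality and a union bound give the result.
\end{proof}

\begin{lemma}\label{lem:tv}
If $hS\le\frac12$, then $\Sig-h\Sig^2$ is positive definite, and the total variation distance between $\mc N(\bst,\Sig-h\Sig^2)$ and $\mc N(\bst,\Sig+h\Sig^2)$ is at most $hS$.
\end{lemma}
\begin{proof}
Let $x_i$ be the eigenvalues of $h\Sig$. Then $\sum_ix_i^2=h^2S^2$, so $x_i\le\frac12$, which gives the first claim. With $u_i=2x_i/(1+x_i)$, the divergence of the first law from the second is
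\begin{align*}
\frac12\sum_i\big(-u_i-\log(1-u_i)\big)&\le\sum_i\frac{u_i^2}{4(1-u_i)}\\
&=\sum_i\frac{x_i^2}{1-x_i^2}\le\frac43h^2S^2 .
\end{align*}
Now apply Fact~\ref{fact}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:pf_main}

We first check the size of the step. Since $d_0\ge2$, we have $d_j=d_0+2\log(j+1)\le(j+1)d_0$. Therefore \eqref{eq:params} gives
\[
\frac{h_jS}{\eta_j}=\frac{d_j(j+1)^2}{2^{j+3}d_0}\le\frac{(j+1)^3}{2^{j+3}}\le1 .
\]
In the next three lemmas we fix a scale and drop the index $j$. Thus
\begin{equation}\label{eq:relations}
\rho=\gamma R,\quad h\rho^2=4d,\quad hS\le\eta,\quad 1/N\le\eta,
\end{equation}
with $\gamma\le1/200$ and $\eta\le1/2$. Progress is measured by the bounded potential
\[
\Psi(\bmm):=\min\big(\norm{\bmm-\bst}^2,\,4R^2\big).
\]
The first lemma is deterministic.

\begin{lemma}\label{lem:step}
Fix $\bx,\tilde\bx,\bmm$, and put $\bee=\bmm-\bst$, $\bxi=\tilde\bx-\bst$ and $\bmm^+=U(\bx,\tilde\bx,\bmm)$. Let $Q_k$ be the projection onto the span of $\bee$ and the range of $P_k$. Suppose that $\norm{Q_k\bxi}\le\rho$ for all $k$. Then $\Psi(\bmm^+)\le\Psi(\bmm)$. If in addition
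\begin{equation}\label{eq:bad}
\Lambda(\bx)\le R^2\quad\text{and}\quad\max_k\norm{P_k\bee}>4\rho,
\end{equation}
then $\Psi(\bmm^+)\le\Psi(\bmm)-3\rho^2$.
\end{lemma}
\begin{proof}
We have $\tilde\bx-\bmm=\bxi-\bee$ and $\norm{P_k\bxi}\le\rho$. If a correction is made, then $\bmm^+-\bst=(\I-P_\kappa)\bee+P_\kappa\bxi$, so
\begin{equation}\label{eq:gain}
\norm{\bmm^+-\bst}^2\le\norm{\bee}^2-\norm{P_\kappa\bee}^2+\rho^2 .
\end{equation}
A correction requires $\norm{P_\kappa(\bxi-\bee)}>2\rho$, and hence $\norm{P_\kappa\bee}>\rho$. This proves the first claim.

Now assume \eqref{eq:bad}. Then $\norm{P_\kappa(\bxi-\bee)}>3\rho$. So a correction is made and $\norm{P_\kappa\bee}>2\rho$. If $\norm{\bee}\le2R$, the second claim follows from \eqref{eq:gain}.

For the case $\norm{\bee}>2R$, let $\bq_k=(\I-P_k)\bee$. Its norm is the distance from $\bst$ to $\bmm+\operatorname{range}(P_k)$. This affine space contains $\A_k(\bx)$, so $\norm{\bq_k}\le R$ for some $k$. The index $\kappa$ minimizes
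\[
\norm{(\I-P_k)(\bxi-\bee)}^2-\norm{\bxi}^2=\norm{\bq_k}^2-2\ip{\bq_k}{\bxi}-\norm{P_k\bxi}^2 .
\]
Since $\bq_k$ lies in the range of $Q_k$, we have $\abs{\ip{\bq_k}{\bxi}}\le\rho\norm{\bq_k}$. It follows that
\[
\norm{\bq_\kappa}^2-2\rho\norm{\bq_\kappa}-\rho^2\le R^2+2\rho R,
\]
and so $\norm{\bq_\kappa}\le R+3\rho$. Therefore $\norm{\bmm^+-\bst}\le R+4\rho\le3R/2$, and $\Psi$ falls by at least $7R^2/4\ge3\rho^2$.
\end{proof}

The next lemma is the heart of the proof. We cannot correct $\bmm$ at the observed data, because there is no independent vector to check it against. But we can analyze such a correction by imagining that $\by$ was itself produced by adding noise to a slightly better observation.

\begin{lemma}\label{lem:calib}
Let $\bmm$ be given by \eqref{eq:m}. The probability that \eqref{eq:bad} holds with $\bx=\by$ is at most $\eta+4\eta/\gamma^2$.
\end{lemma}
\begin{proof}
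Let $\beta_t$ be this probability when the index in \eqref{eq:m} equals $t$. Define
\[
\Phi_t^\pm:=\E\,\Psi\big(M_t(\bu^\pm)\big),\qquad\bu^\pm\sim\mc N(\bst,\Sig\pm h\Sig^2).
\]
The same randomized map is applied to both inputs, and $0\le\Psi\le4R^2$. Lemma~\ref{lem:tv} and \eqref{eq:relations} thus give
\begin{equation}\label{eq:transfer}
\Phi_t^+-\Phi_t^-\le4R^2\eta\qquad\text{for every }t .
\end{equation}

Consider the computation \eqref{eq:recursion} of $\bmm^+=M_{t+1}(\bu^-)$. It forms
\begin{gather*}
\bx=\bu^-+\sqrt h\,\Sig\bz',\qquad\bxi=\bx-\bz'/\sqrt h-\bst,\\
\bmm'=M_t\big(\bx+\sqrt h\,\Sig\bz''\big),
\end{gather*}
and returns $U(\bx,\bst+\bxi,\bmm')$. Here $\bx\sim\mc N(\bst,\Sig)$, so $(\bx,\bmm')$ has exactly the law of $(\by,\bmm)$ given the index $t$. In particular, $(\bx,\bmm')$ satisfies \eqref{eq:bad} with probability $\beta_t$. Also $\E\Psi(\bmm')=\Phi_t^+$ and $\E\Psi(\bmm^+)=\Phi^-_{t+1}$.

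Since $\operatorname{Cov}(\bx,\bz'/\sqrt h)=\Sig$, we have
\[
\operatorname{Cov}(\bx,\bxi)=\mbf 0,\qquad\operatorname{Cov}(\bxi)=\I/h-\Sig .
\]
The vectors $\bx$ and $\bxi$ are jointly Gaussian, and $\bmm'$ is a function of $\bx$ and of independent randomness. Hence $\bxi$ is independent of $(\bx,\bmm')$. The projections $Q_k$ of Lemma~\ref{lem:step} depend only on $(\bx,\bmm')$ and have rank at most $r+2$. By Lemma~\ref{lem:proj}, the condition $\max_k\norm{Q_k\bxi}\le\rho$ fails with probability at most $\eta$. When it fails, $\Psi$ rises by at most $4R^2$. Lemma~\ref{lem:step} therefore gives
\[
3\rho^2(\beta_t-\eta)-4R^2\eta\le\Phi_t^+-\Phi^-_{t+1}.
\]
By \eqref{eq:transfer}, the right side is at most $\Phi_t^+-\Phi_{t+1}^++4R^2\eta$. These differences telescope, so
\[
\frac1N\sum_{t=0}^{N-1}\beta_t\le\eta+\frac{4R^2}{3\rho^2}\Big(\frac1N+2\eta\Big)\le\eta+\frac{4\eta}{\gamma^2}.\qedhere
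\]
\end{proof}

\begin{lemma}\label{lem:scale}
With probability at least $1-5\eta/\gamma^2$, both of the following implications hold.
\begin{enumerate}
\item[(a)] If $\min_k\hat L_k\le R^2/4$, then $\Lambda\le R^2$.
\item[(b)] If $\Lambda\le R^2$, then for all $k$,
\[
\norm{\bnu_k-\bst_k^*}\le4\rho,\quad\abs{\hat L_k-L_k}\le13\rho\sqrt{L_k}+147\rho^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\bee=\bmm-\bst$, $D_k=\norm{\bnu_k-\bmm}$ and $T_k=(D_k^2+\norm{\bee}^2)^{1/2}$. Put $\bxi=\bw-\bz/\sqrt h$. Substituting $\by-\bmm=\bw-\bee$ and $\bmm-\bnu=\bee-(\bnu-\bst)$ in \eqref{eq:Lhat} gives
\begin{equation}\label{eq:identity}
\hat L_k-T_k^2=\norm{\bw}^2-\tr\Sig-2\ip{\bee}{\bxi}-\frac{2}{\sqrt h}\ip{\bnu-\bst}{\bz}.
\end{equation}
We claim that each of the following three bounds fails with probability at most $\eta$:
\begin{gather*}
\big\lvert\norm{\bw}^2-\tr\Sig\big\rvert\le\rho^2,\qquad\abs{\ip{\bee}{\bxi}}\le\rho\norm{\bee},\\
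\abs{\ip{\bnu-\bst}{\bz}}/\sqrt h\le\rho\norm{\bnu-\bst}.
\end{gather*}
The first follows from Chebyshev's inequality, because $\norm{\bw}^2$ has variance $2S^2$ and $S/\rho^2=hS/(4d)\le\eta/8$. For the second, $\bxi$ is uncorrelated with $\by+\sqrt h\,\Sig\bz$, and is therefore independent of $\bmm$. Its covariance $\Sig+\I/h$ is at most $2\I/h$, so the failure probability is at most $2e^{-h\rho^2/4}=2e^{-d}\le\eta$. For the third, $\bnu-\bst$ lies in the span of $\A_k(\by)-\bst$ for some $k$. These $K$ spaces have dimension at most $r+1$ and are independent of $\bz$, so Lemma~\ref{lem:proj} applies.

From now on, assume that the three bounds hold and that the event of Lemma~\ref{lem:calib} does not occur. This excludes probability at most $4\eta+4\eta/\gamma^2\le5\eta/\gamma^2$. By the choice of $\bnu$, we have $\norm{\bnu-\bst}\le D_k+\norm{\bee}$ for every $k$. So \eqref{eq:identity} yields
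\begin{equation}\label{eq:LT}
\abs{\hat L_k-T_k^2}\le\rho^2+4\rho\norm{\bee}+2\rho D_k\le\rho^2+5\rho T_k .
\end{equation}

(a) Suppose that $\hat L_k\le R^2/4$. Since $\rho\le R/200$, \eqref{eq:LT} forces $T_k^2\le R^2/2$. Hence $\Lambda\le\norm{\bnu_k-\bst}^2\le2T_k^2\le R^2$.

(b) Suppose that $\Lambda\le R^2$. Then $\norm{P_k\bee}\le4\rho$ for all $k$. The range of $P_k$ contains the linear space parallel to $\A_k(\by)$, and $\bnu_k-\bst_k^*$ is the projection of $\bee$ onto that space. Thus $\norm{\bnu_k-\bst_k^*}\le4\rho$. The range of $P_k$ also contains $\bnu_k-\bmm$, and
\[
L_k=T_k^2+2\ip{\bnu_k-\bmm}{\bee}-\norm{\bnu_k-\bst_k^*}^2 .
\]
It follows that $\abs{L_k-T_k^2}\le8\rho T_k+16\rho^2$. This implies $(T_k-4\rho)^2\le L_k+32\rho^2$, and so $T_k\le\sqrt{L_k}+10\rho$. Combining with \eqref{eq:LT},
\[
\abs{\hat L_k-L_k}\le13\rho T_k+17\rho^2\le13\rho\sqrt{L_k}+147\rho^2 .\qedhere
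\]
\end{proof}

We can now prove the theorem. Let $\mc G_j$ be the event of Lemma~\ref{lem:scale} at scale $j$. Then
\[
\sum_{j\ge0}\PP(\mc G_j^c)\le\frac\alpha2\sum_{j\ge0}\frac1{(j+1)^2}<\alpha .
\]
If $\mc G_j$ holds and $\Lambda\le R_j^2/8$, then (b) gives
\[
\min_k\hat L_k\le\big(\tfrac18+13\gamma+147\gamma^2\big)R_j^2\le R_j^2/4,
\]
so the procedure stops no later than scale $j$. By the Borel-Cantelli lemma, it stops almost surely.

Suppose that all the $\mc G_j$ hold, and let $J$ be the final scale. The first $j$ with $\Lambda\le R_j^2/8$ satisfies $R_j^2\le16\max(\Lambda,b)$. Hence
\begin{equation}\label{eq:final}
2^J\le\max(\Lambda/b,1),\qquad\rho_J\le\frac{\e}{25}\sqrt{\Lambda+b}.
\end{equation}
By (a) we have $\Lambda\le R_J^2$, so the conclusions of (b) hold at scale $J$. The first of them gives statement 1. The second gives
\[
\abs{\hat L_k-L_k}\le\frac{13\e}{25}\sqrt{L_k(\Lambda+b)}+\frac{147\e^2}{625}(\Lambda+b),
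\]
which implies statement 2 because $\Lambda\le L_k$. The rule is evaluated at most $\sum_{j\le J}N_j\le C\e^{-2}\alpha^{-1}(J+1)^3$ times, and \eqref{eq:final} gives statement 3. \qed

\subsection{Proof of Theorem~\ref{thm:hybrid}}\label{subsec:pf_hybrid}

On the event of Theorem~\ref{thm:main}, for all $k$,
\[
(1-\e)L_k\le\hat L_k+\e b\le(1-\e)L_k+2\e(L_k+b).
\]
Dividing by $1-\e\ge\frac12$ gives statement 2. The index $\hat k$ minimizes $\varrho_k$, so $L_{\hat k}\le\min_k\varrho_k^2\le\Lambda+4\e(\Lambda+b)$. Finally,
\[
\norm{\bsth_H-\bst}^2=L_{\hat k}+\norm{\bnu_{\hat k}-\bst^*_{\hat k}}^2\le L_{\hat k}+\e^2(\Lambda+b),
\]
which gives statement 1. \qed

\subsection{Proofs of Theorem~\ref{thm:testing} and Corollary~\ref{cor:threshold}}\label{subsec:pf_testing}

Work in an eigenbasis of $\Sig$, with eigenvalues $s_i$. Let $q$ be the density of $\by$ when $\bst=\mbf 0$, so that $L=0$. Let $p$ be its density when $\theta_i=\pm s_i\sqrt{\tau/S}$ with independent uniform signs, so that $L=\tau S$. A Gaussian integral gives
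\[
\int p^2/q=\prod_i\cosh(\tau s_i/S)\le e^{\tau^2/2}.
\]
An estimate that meets the stated accuracy is at most $\tau S/3$ in the first case and at least $2\tau S/3$ in the second. By Fact~\ref{fact}, the two failure probabilities sum to at least $\frac12e^{-\tau^2/2}$. This proves Theorem~\ref{thm:testing}.

For the corollary, suppose that $\ell_n/S_n\to\infty$. Apply Theorem~\ref{thm:main} with $\e=\alpha=\e_n$, where $\e_n\to0$ slowly enough that $b\le\ell_n$ for large $n$. The error is then at most $2\e_n\max(L,\ell_n)$ with probability at least $1-\e_n$. So 1 implies 2, and clearly 2 implies 3. If 1 fails, then $\ell_n\le\tau S_n$ along a subsequence for some fixed $\tau$, and Theorem~\ref{thm:testing} shows that 3 fails. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{subsec:pf_lower}

We divide the coordinates into blocks. In each block, $\bst$ is either uniform on a cube or a word from a random codebook. The estimators single out codewords that are plausible but not certain, and their losses reveal whether these codewords are correct.

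\emph{Parameters.} Let $f_q$ be the chi-squared density with $q\ge2$ degrees of freedom. By Stirling's formula, there are absolute constants $c_1,C_1>0$ such that $f_q\le C_1/\sqrt q$ everywhere and $f_q\ge c_1/\sqrt q$ on $[q,q+2\sqrt q]$. Set
\[
\lambda=\log\frac K\alpha,\quad B=\Big\lfloor\frac1{100\e^2}\Big\rfloor,\quad q=\Big\lfloor\Big(\frac{c_1B\lambda}{64\alpha}\Big)^2\Big\rfloor,
\]
and $n=Bq$. Define
\[
p=\int_q^{q+2\lambda}f_q(s)\,ds,\qquad a=\int_q^{q+2\lambda}e^{(s-q)/2}f_q(s)\,ds .
\]
If $\alpha_0$ is small enough, then $\sqrt q\ge c_1B\lambda/(128\alpha)\ge\lambda$, and the bounds on $f_q$ give
\[
128\alpha\le Bp\le\frac{256C_1\alpha}{c_1},\qquad Ba\le\frac{256C_1K}{c_1\lambda}.
\]
Since $\lambda\ge\log(1/\alpha_0)$, we can decrease $\alpha_0$ so that
\begin{equation}\label{eq:lbparams}
128\alpha\le Bp\le\frac18,\qquad Ba\le\frac K8,\qquad\frac{32}q<\alpha .
\end{equation}

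\emph{The prior.} Let $\phi$ be the standard normal density on $\RR^q$, and let $\mu=(2\pi e)^{-q/2}$. Choose a cube $\mc Q\subset\RR^q$ of volume $V$, and let $\mc Q'$ consist of its points at distance at least $2\sqrt q$ from its boundary. Take $V$ so large that $\mc Q'$ has volume at least $V/2$, and such that $\mu V$ is an integer. For each block $i=1,\ldots,B$, draw a codebook $\mc C_i$ of $\mu V$ points, all independently and uniformly from $\mc Q$.

Given the codebooks, the blocks $\bst_{[i]}\in\RR^q$ are independent. Each is uniform on $\mc Q$ with probability $\frac12$, and uniform on $\mc C_i$ otherwise. For $\bc\in\mc C_i$ put
\[
g(\bc)=\frac{\phi(\by_{[i]}-\bc)}{\mu}=\exp\Big(\frac{q-\norm{\by_{[i]}-\bc}^2}2\Big).
\]
The density of $\by_{[i]}$ given the codebooks is $Z_i/(2V)$, where
\[
Z_i=\int_{\mc Q}\phi(\by_{[i]}-\bu)\,d\bu+\sum_{\bc\in\mc C_i}g(\bc).
\]
The posterior probability of the codeword $\bc$ is $g(\bc)/Z_i$.

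\emph{The estimators.} Call $\bc\in\mc C_i$ \emph{eligible} if $\by_{[i]}\in\mc Q'$ and
\[
q\le\norm{\by_{[i]}-\bc}^2\le q+2\lambda .
\]
An eligible codeword has $g(\bc)\le1$. Let $\bv_{\bc}\in\RR^n$ be the unit vector supported on block $i$ in the direction of $\by_{[i]}-\bc$. If there are at most $K$ eligible codewords in total, assign them in a fixed order to distinct indices $k$, and set $\bsth_k(\by)=\by+\sqrt n\,\bv_{\bc}$. In all remaining cases set $\bsth_k(\by)=\by$. For an assigned index,
\[
L_k=\norm{\bw}^2+n+2\sqrt n\,\ip{\bv_{\bc}}{\bw}.
\]

Given any loss estimates, put $t_{\bc}=(\hat L_k-2n)/(2\sqrt n)$. Suppose that
\begin{equation}\label{eq:success}
\abs{\hat L_k-L_k}\le\e L_k+\sqrt{nq}/5\qquad\text{for all }k,
\end{equation}
and that $\big\lvert\norm{\bw}^2-n\big\rvert\le\sqrt{nq}/4$. The latter fails with probability at most $32/q$, by Chebyshev's inequality. Then $L_k\le5n$, and $\e\sqrt n\le\sqrt q/10$ by the choice of $B$. So every assigned codeword satisfies
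\begin{equation}\label{eq:contrast}
\abs{t_{\bc}-\ip{\bv_{\bc}}{\bw}}\le\Big(\frac14+\frac1{10}+\frac18\Big)\sqrt q<\frac{\sqrt q}2 .
\end{equation}
We show that, for some codebooks, \eqref{eq:contrast} fails with probability at least $2\alpha$ however the $t_{\bc}$ are chosen.

\emph{The posterior error.} Let $E_i$ be the number of eligible codewords in block $i$, let $H_i$ be the sum of their weights $g(\bc)$, and put
\[
X_i=\frac{\min(1,H_i)}{4Z_i}\in[0,1].
\]
Condition on the codebooks, on $\by$ and on the auxiliary randomness, and suppose that $\sum_iE_i\le K$. We claim that \eqref{eq:contrast} fails in block $i$ with probability at least $X_i$.

Suppose first that $t_{\bc}<\sqrt q/2$ for all eligible $\bc\in\mc C_i$. If $\bst_{[i]}$ equals an eligible $\bc$, then $\ip{\bv_{\bc}}{\bw}\ge\sqrt q$ and \eqref{eq:contrast} fails. This has probability $H_i/Z_i$. Otherwise $t_{\bc}\ge\sqrt q/2$ for some eligible $\bc$, and \eqref{eq:contrast} fails whenever $\ip{\bv_{\bc}}{\bw}\le0$. The ball of radius $2\sqrt q$ around $\by_{[i]}$ lies in $\mc Q$, and each half of it has Gaussian mass at least $3/8$. So the uniform part of the prior gives this event posterior probability at least $3/(8Z_i)$. The claim follows.

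The blocks are independent under the posterior. Hence \eqref{eq:contrast} fails somewhere with conditional probability at least
\[
1-\prod_i(1-X_i)=\sum_iX_i\prod_{i'<i}(1-X_{i'}).
\]
Writing $x_+=\max(x,0)$, the conditional failure probability is therefore, for every $\by$, at least $\sum_iF_i$, where
\[
F_i:=X_i\Big(1-\sum_{i'\ne i}X_{i'}\Big)_+\mathsf 1_{\{\sum_{i'}E_{i'}\le K\}} .
\]
This bound does not depend on the loss estimates.

\emph{Averaging over the codebooks.} Fix a value of $\by_{[i]}$ in $\mc Q'$ and draw $\mc C_i$ independently of it. The shell of eligible points lies in $\mc Q$, so $\E H_i=p$ and $\E E_i=a$. Under the joint law of the codebook and the data, it follows that
\begin{equation}\label{eq:others}
\E X_i\le p/8,\qquad\E E_i\le a+p .
\end{equation}
For the first bound, the factor $Z_i$ in the density of $\by_{[i]}$ cancels the one in $X_i$. For the second, a transmitted codeword is eligible with probability at most $p$, and all other codewords are independent of $\by_{[i]}$.

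For a codeword $\bc$, let $H_i^{\bc}$ and $E_i^{\bc}$ be the values of $H_i$ and $E_i$ with $\bc$ omitted. Then
\[
\min(1,H_i)\ge\frac{H_i}{1+H_i}\ge\sum_{\bc\text{ eligible}}\frac{g(\bc)}2\Big(1-\frac{H_i^{\bc}}2\Big)_+ .
\]
If $\bc$ is eligible, the indicator in $F_i$ is at least $\big(1-(E_i^{\bc}+\sum_{i'\ne i}E_{i'})/K\big)_+$. Since $\prod_l(1-x_l)_+\ge1-\sum_lx_l$ for nonnegative $x_l$,
\[
Z_iF_i\ge\frac18\sum_{\bc\text{ eligible}}g(\bc)\,(1-\Delta_{\bc}),
\]
where
\[
\Delta_{\bc}=\frac{H_i^{\bc}}2+\sum_{i'\ne i}X_{i'}+\frac1K\Big(E_i^{\bc}+\sum_{i'\ne i}E_{i'}\Big).
\]
For a fixed value of $\by_{[i]}$ in $\mc Q'$, the variable $\Delta_{\bc}$ is independent of $\bc$. By \eqref{eq:lbparams} and \eqref{eq:others},
\[
\E\Delta_{\bc}\le\frac p2+\frac{Bp}8+\frac{B(a+p)}K\le\frac12 .
\]
So the mean of $Z_iF_i$ at each such value is at least $p/16$. Integrating over $\mc Q'$ against $d\by_{[i]}/(2V)$ gives $\E F_i\ge p/64$. Thus $\E\sum_iF_i\ge Bp/64\ge2\alpha$, and we can fix codebooks for which the conditional mean of $\sum_iF_i$ is at least $2\alpha$.

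For these codebooks and any loss estimates, \eqref{eq:success} fails with prior-averaged probability at least $2\alpha-32/q>\alpha$. It therefore fails with probability greater than $\alpha$ for some $\bst$. Finally, $S=\sqrt n$ and $B\ge1/(200\e^2)$, so $\sqrt{nq}/5\ge c\,S\lambda/(\e^2\alpha)$. \qed

\section{Concluding remarks}\label{sec:conc}

The two ingredients of a cluster-seeking estimator, the attracting vector and the loss estimate, are available for arbitrary data-dependent targets of moderate dimension and for Gaussian noise of any known covariance. The loss of any estimator can be determined to relative accuracy above the level $(\tr\Sig^2)^{1/2}$, and this level is already necessary for a constant estimator.

Three questions are left open. The bounds in \eqref{eq:sandwich} differ by a factor of about $1/\e$, so the best dependence on the relative accuracy is not determined. We do not know whether the term $rS$ in \eqref{eq:b} is necessary; in white noise it limits our results to $o(\sqrt n)$ clusters. Also, the converse results concern loss estimates, and it may be possible to choose the better of two estimators below the level $S$.

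The numerical constants in \eqref{eq:params} were chosen to keep the proof short, and they are far too large for practical use. Calibrating the procedure for moderate dimensions, and extending it to unknown or non-Gaussian noise, would be useful next steps.

\end{document}
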